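# Worst-case limits of LOO-PIT checking in exchangeable Bayesian models

Claude

*Autonomous unpublished manuscript*

## Abstract

Leave-one-out probability integral transform (LOO-PIT) values are dependent, and in reported experiments the dependence mostly makes uniformity checks conservative. We determine how two checks must be calibrated to be valid for every Bayesian model with conditionally i.i.d. continuous observations and no covariates, when the data come from the model and its prior. All results are asymptotic in the sample size $n$. For a simultaneous envelope of size $\alpha$, the largest valid pointwise level is $(\alpha/\pi)\sqrt{\log n/n}$, up to a factor of at most $1.79$. The worst-case Kolmogorov distance from uniformity is $(\tfrac12+o(1))\sqrt{\log n/n}$. For the POT-C test with truncated Cauchy combination, the $p$-value must be multiplied by $(\log\log n)/(2e)$, and this constant is exact. Without these corrections, both checks can reject a correct model with probability tending to one. The lower bounds use artificial models that depend on $n$.

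## 1 Introduction

A predictive check is informative only if we know how often it rejects a correct model. LOO-PIT checking evaluates each observation under the predictive distribution fitted to the others, and tests the resulting values for uniformity (Gelfand, Dey and Chang, 1992). The folds share almost all their data, so critical values derived under independence need not apply.

Tesso and Vehtari (2026) study this dependence by expansions in regular parametric models and by simulation. They find the envelope of Säilynoja, Bürkner and Vehtari (2022) for the empirical distribution function (ECDF) too wide, and propose narrowing it as future work. Their default test, POT-C, combines order-statistic $p$-values by the Cauchy method. They describe it as valid, though conservative, under strong correlation.

Both checks use critical values that do not depend on the model. We ask how good such critical values can be. Results for arbitrarily dependent uniform variables do not answer this, because all $n$ predictive distributions must come from one prior. For exchangeable continuous models without covariates, our contributions are as follows.

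1. We find the optimal pointwise level of the envelope within a factor of $1.79$. A valid model-free envelope must be *wider* than the independence envelope, by an unbounded factor.
2. We find the exact limiting worst-case size of truncated POT-C. The correction it needs is unbounded, but only of order $\log\log n$.
3. We show that any rule for sending private information to the folds can be realized, to any accuracy, by a correct Bayesian model. Both lower bounds rest on this construction.

Section 2 sets up the checks and Section 3 states the results. Section 4 constructs the least favourable models. Section 5 discusses earlier work and Section 6 concludes. Proofs are in Appendix A.

## 2 LOO-PIT checking

### 2.1 Exchangeable models

A *model* is a prior $\Pi$ on continuous distribution functions on $\mathbb R$. We draw $F\sim\Pi$, and then $y_1,\dots,y_n$ independently from $F$. All probabilities refer to this experiment. The LOO-PIT values are
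$$u_i=\int F(y_i)\,\Pi(dF\mid y_{-i}).$$
Given $y_{-i}$, the value $u_i$ is exactly uniform.

The ideal PIT values $v_i=F(y_i)$ are i.i.d. uniform and independent of $F$. Let $r_i$ be the rank of $v_i$. Let $W^i=(W^i_1<\dots<W^i_{n-1})$ be the ordered $v_l$ with $l\ne i$, and put $W^i_0=0$ and $W^i_n=1$. Write $P$ for the law of $W^i$. The predictive CDF of fold $i$, evaluated at the $j$th smallest retained observation, equals $M^i_j=\mathbb E[W^i_j\mid y_{-i}]$. Hence
$$M^i_{r_i-1}\le u_i\le M^i_{r_i}.\tag{1}$$

### 2.2 Uniformity tests

Let $q_k(u)=\Pr\{\mathrm{Bin}(n,u)\ge k\}$, the CDF of $\mathrm{Beta}(k,n+1-k)$. The pointwise $p$-values are
$$p^{(k)}=2\min\{q_k(u_{(k)}),\,1-q_k(u_{(k)})\}.$$

**Envelope.** In order-statistic form, the envelope with pointwise level $\gamma$ rejects when $\min_kp^{(k)}\le\gamma$. Under independence, a fixed size corresponds to $\gamma$ of order $1/(\log n\log\log n)$ (Moscovich, Nadler and Spiegelman, 2016).

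**POT-C.** We use the truncated form (Chen et al., 2025) of the Cauchy combination (Liu and Xie, 2020), which Tesso and Vehtari found the more powerful:
$$T=\frac1n\sum_{k=1}^n\cot(\pi p^{(k)})\,\mathbb I(p^{(k)}<1/2),\qquad p^*=1-F_{\rm Cauchy}(T).$$

We write $\varphi$ and $\bar\Phi$ for the standard normal density and upper tail, $\sigma(t)=\sqrt{t(1-t)}$, and $s_k=\sigma(k/n)/\sqrt n$. Euler's constant is $\gamma_E$, so $e^{\gamma_E}=1.781\ldots$

## 3 Worst-case limiting behaviour

Suprema are over all models of Section 2.1, and limits are as $n\to\infty$.

### 3.1 Simultaneous bands

**Theorem 1.** *Fix $c>0$ and let $\gamma=c\sqrt{\log n/n}$. Then*
$$\min(1,\pi c)-o(1)\le\sup_\Pi\Pr\Big\{\min_kp^{(k)}\le\gamma\Big\}\le\pi e^{\gamma_E}c+o(1).$$

In particular, the worst-case size of the independence envelope tends to one. Changing the shape of the band does not reduce the width needed on any fixed interval.

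**Corollary.** *For every closed interval $I\subset(0,1)$ of positive length,*
$$\sup_\Pi\Pr\Big\{\max_{k/n\in I}\frac{|u_{(k)}-k/n|}{s_k}\ge d\sqrt{\log n}\Big\}\to\begin{cases}1,&d<1,\\0,&d\ge1.\end{cases}$$
*The same limits hold for the event $D_n\ge\frac d2\sqrt{\log n/n}$, where $D_n$ is the Kolmogorov distance between the LOO-PIT ECDF and the uniform CDF.*

### 3.2 POT-C

**Theorem 2.** *For truncated POT-C and every fixed $c>0$,*
$$\sup_\Pi\Pr\Big\{p^*\le\frac c{\log\log n}\Big\}\to\min\Big(1,\frac c{2e}\Big).$$

Thus rejecting when $p^*(\log\log n)/(2e)\le\alpha$ has limiting worst-case size exactly $\alpha$. Rejecting when $p^*\le\alpha$ has limiting worst-case size one. The upper bound also covers the untruncated statistic, which is at most $T$.

### 3.3 Where the rates come from

The following account is informal. By (1), $u_i$ lies far below $r_i/n$ only if fold $i$ believes that the ideal PIT values are unusually small. A posterior mean can report a deviation of $z$ standard errors, when none has occurred, with probability of order $\bar\Phi(z)/z^2$.

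To move an order statistic across a boundary at $z$, about $\sqrt n/z$ folds with neighbouring ranks must make this error together. The $n$ folds can therefore produce about $\sqrt n\,\bar\Phi(z)/z$ crossings, which is the rate in Theorem 1. POT-C weights a deviation by roughly $1/\bar\Phi(z)$. Summing over levels gives $\int dz/z$ up to $z\asymp\sqrt{\log n}$, which is the rate in Theorem 2.

## 4 Least favourable models

### 4.1 Private signals

Start from i.i.d. uniform $v=(v_1,\dots,v_n)$ and an independent random element $\omega$. A *signalling rule* gives fold $i$ a signal $S_i=S(W^i,\omega)$, where $S$ is measurable with values in a Euclidean space. Put $m_j(S_i)=\mathbb E[W^i_j\mid S_i]$.

**Lemma 1.** *For every signalling rule and $\delta>0$, there is a finitely supported prior $\Pi$ on piecewise constant densities with the following property. One can draw $F\sim\Pi$ independently of $v$ so that, with probability at least $1-\delta$, the LOO-PIT values of $y_i=F^{-1}(v_i)$ satisfy*
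$$m_{r_i-1}(S_i)-\delta\le u_i\le m_{r_i}(S_i)+\delta\quad\text{for all }i.$$

Our rules send either the truth $W^i$ or a *decoy*. For each single fold, the decision to send a decoy and its value are jointly independent of $v$. Suppose the decoy has sub-probability law $h\,dP$, with $h\le1$ and total mass $\bar h<1$. Since $\mathbb EW^i_j=j/n$, Bayes' rule gives
$$m_j(w)=\frac jn+\lambda(w)\Big(w_j-\frac jn\Big),\qquad\lambda(w)=\frac{1-\bar h}{1-\bar h+h(w)}.\tag{2}$$
Each signal has law at most $2P$. Apply Lemma 1 with $\delta=1/n$ and estimate (E2) of Appendix A.1. With probability tending to one, for all $i$,
$$u_i=m_{r_i}(S_i)+O(n^{-2/3}),\qquad|u_i-r_i/n|+|v_i-r_i/n|=O(n^{-1/2}\log n).\tag{3}$$

We need folds with neighbouring ranks to receive similar decoys, although $S_i$ cannot depend on $v_i$. Both constructions achieve this with a modular sum over the retained observations.

### 4.2 A model for POT-C

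Fix $\eta\in(0,1/4)$ and $\mu\in(0,1)$. Let $x_0=(\log\log n)^{1/3}$, $x_1=\frac13\sqrt{\log n}$ and $K=\lfloor n^{1/4}\rfloor$. Define
$$Z_k(w)=\frac{k/n-w_k}{s_k},\quad\|w\|=\max_{\eta\le k/n\le1-\eta}|Z_k(w)|,\quad h(w)=\frac{\mathbb I(x_0\le\|w\|\le x_1)}{\|w\|^2}.$$

The element $\omega$ consists of a coin with heads probability $\mu$ and $K$ numbered instructions. On tails, every instruction is to send the truth. On heads, the instructions are i.i.d.: each specifies a decoy with sub-probability law $\mu^{-1}h\,dP$, and otherwise the truth. Fold $i$ follows instruction number
$$\sum_{l\ne i}\lceil Kv_l\rceil\bmod K.$$
Its decoy is independent of $v$ and has law $h\,dP$.

### 4.3 A model for the envelope

Let $\bar\Phi(z)=\gamma/2$, so that $z\sim\sqrt{\log n}$. Fix a closed interval $I\subset(0,1)$, put $A_I=\int_Idt/\sigma(t)$, and fix $0<\mu<\min(1,cA_I)$.

Write a Brownian bridge as $B=\xi f+\zeta$, where $f(t)=\min(t,1-t)$ and $\xi=2B(1/2)$. The standard normal variable $\xi$ is independent of the symmetric process $\zeta$. Define
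$$x_\zeta(t)=\frac{z\sigma(t)-\zeta(t)}{f(t)},\qquad\beta_\zeta(t)=\frac{\bar\Phi(x_\zeta(t))}{\bar\Phi(z)}\,\frac{\mathbb I(t\in I)}{A_I\sigma(t)},$$
$$R=\int_0^1\beta_\zeta,\qquad\psi(t)=\frac\mu R\int_0^t\beta_\zeta.$$
Here $\bar\Phi(x_\zeta(t))=\Pr\{B(t)\ge z\sigma(t)\mid\zeta\}$. Hence $\mathbb ER=1$ and $0<R\le2/\gamma$.

Draw $\zeta$ from its law reweighted by $R$. Independently, draw a fair sign $\varsigma$ and a uniform variable $H_0$. Fold $i$ is assigned
$$H_i=\varsigma\Big(H_0+\sum_{l\ne i}\psi(v_l)\Big)\bmod1.$$
If $z^2RH_i\ge1$, send the truth. Otherwise define $\xi_i>0$ by
$$2\bar\Phi(\xi_i)=z^2RH_i,\tag{4}$$
and put $B_i=\varsigma(\xi_if+\zeta)$. The decoy is a vector of order statistics drawn given $B_i$ under the coupling (E4) of Appendix A.1, using further randomness in $\omega$.

Each $H_i$ is uniform and independent of $(v,\zeta,\varsigma)$, and the factor $R$ in (4) cancels the reweighting. So the sub-probability law of $B_i$ is at most $z^{-2}$ times the law of a Brownian bridge. Therefore $h\le z^{-2}$, and $\lambda\ge1-z^{-2}$ in (2).

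## 5 Related work

**Posterior predictive $p$-values.** Meng (1994) used Jensen's inequality to show that these are valid up to a factor of two, and Lemma 2 below adapts his argument. Rubin-Delanchy and Lawson (2014) constructed models attaining every sub-uniform law, which is the closest precedent for our lower bounds. Barber and Ramdas (2026) extend the factor of two to finitely many Monte Carlo draws. These results do not treat the dependence across overlapping folds.

**Predictive distributions and combination tests.** Berti et al. (2009) compare the empirical distribution with the full-data predictive distribution. Ota (2026) studies fixed-level miscalibration of the Cauchy combination under Gaussian dependence. For arbitrarily dependent valid $p$-values, the closely related harmonic mean needs a correction of order $\log n$ (Vovk and Wang, 2020). That result does not apply directly here, because the $p^{(k)}$ need not be valid individually.

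**Ingredients of the construction.** Several conditional expectations of one variable are studied as coherent opinions (Dawid, DeGroot and Mortera, 1995; Burdzy and Pitman, 2020). Lemma 1 combines additive secret sharing with the order-statistic-indistinguishable sets of Gravin, Sun and Tang (2023). With a constant signal, it approximates the predictive rule $A_{(n)}$ of Hill (1968). Decoys are a variant of the truth-or-noise signals of Lewis and Sappington (1994), and modular sums are a standard device in hat-guessing games.

## 6 Conclusion

Over exchangeable continuous models, a valid model-free LOO-PIT band needs a half-width of $(1+o(1))\sqrt{\log n}$ standard errors, against $(1+o(1))\sqrt{2\log\log n}$ under independence. Narrower bands must use the fitted model or restrict the class of models. Truncated POT-C is not uniformly valid either, but its correction is only doubly logarithmic. This supports Tesso and Vehtari's preference for it over the envelope.

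The results have limits. The factor $(\log\log n)/(2e)$ stays below one until $n\approx10^{100}$, so it should not be used as a finite-sample calibration. The least favourable models are enormous and change with $n$, so they do not conflict with fixed-dimension asymptotics. The upper bounds do not cover covariates. We have not closed the factor $e^{\gamma_E}$ in Theorem 1, and we prove the lower bound of Theorem 2 only for the truncated statistic.

## Appendix A: Supporting derivations

### A.1 Standard estimates

Put $k^\circ=\min(k,n+1-k)$, $b=\lceil\log^4n\rceil$ and $\Delta=n^{-1/2}\log^2n$. Call an event *overwhelming* if its complement has probability smaller than every power of $1/n$.

**(E1)** Let $k^\circ\ge n^{1/6}$, and let $V$ be $\mathrm{Beta}(k,n+1-k)$ or $\mathrm{Beta}(k,n-k)$. By Stirling's formula, $(k/n-V)/s_k$ has density $(1+O(n^{-1/13}))\varphi(x)$ on $|x|\le\log n$, uniformly in $k$. By unimodality, this range is overwhelming.

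**(E2)** Let $G$ be the ECDF of $n$ or $n-1$ uniforms, and let $B$ be a Brownian bridge. By standard exponential bounds, the following events are overwhelming:

- $\sup|G(t)-t|\le n^{-1/2}\log n$ and $\sup|B|\le\log n$;
- on every interval of length $2\Delta$, $G(t)-t$ varies by at most $n^{-2/3}$ and $B$ by at most $n^{-1/5}$;
- any $b+1$ consecutive spacings sum to at most $(1+1/\log n)b/n$.

**(E3)** Let $\eta\to0$ with $\eta n\to\infty$, and put $\tau=(\log(1/\eta))^{1/4}$. The event
$$\mathcal T_\eta=\{|v_{(k)}-k/n|\le\tau s_k\text{ whenever }k^\circ\ge\eta n/2\}$$
has probability tending to one. Indeed, $v_{(k)}/k$ is a reverse martingale and $\mathbb E(v_{(k)}-k/n)^8=O(k^4/n^8)$. Doob's inequality bounds the failure probability on each dyadic range of $k\le n/2$ by $O(\tau^{-8})$. There are $O(\tau^4)$ ranges, and the upper half is symmetric.

**(E4)** Komlós, Major and Tusnády (1975) couple the ECDF $G$ of $N$ uniforms with a Brownian bridge so that, for absolute positive constants and all $x>0$,
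$$\Pr\Big\{\sup_t|N(G(t)-t)-\sqrt NB(t)|>C_1\log N+x\Big\}\le C_2e^{-C_3x}.$$
With (E2), this couples $W\sim P$ with $B$ so that, on an overwhelming event, $W_j=j/n-B(j/n)/\sqrt n+O(n^{-2/3})$ for all $j$.

### A.2 Counting displaced observations

All estimates in A.2–A.4 are uniform in $\Pi$. We treat downward deviations only. The reflection $y\mapsto-y$ gives the upward ones.

**Lemma 2.** *For $1\le k\le n$ and $0<t\le1/2$,*
$$\Pr\{r_i\ge k\text{ and }q_k(u_i)\le t\text{ for some }i\}\le2k^\circ t.$$

*Proof.* Let $a=q_k^{-1}(t)$. By (1), conditional uniformity of $u_i$ and Jensen's inequality,
$$\Pr\{r_i\ge k,\,u_i\le a\}\le\mathbb E(a-M^i_{k-1})_+\le\mathbb E(a-W^i_{k-1})_+=\Pr\{r_i\ge k,\,v_i\le a\}.$$
The sum over $i$ of the right side is $\sum_{j\ge k}q_j(a)\le(n+1-k)t$. Restarting the Bernoulli trials after every $k$th success shows that $q_{lk}(a)\le t^l$. So the sum is also at most $k\sum_{l\ge1}t^l\le2kt$. ∎

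Define the *displacement* $X_i$ by $\bar\Phi(X_i)=q_{r_i}(u_i)$, and put $L=3\sqrt{\log n}$. Let $\mathcal E$ be the event that

- (a) all $X_i\le L$;
- (b) $q_k(u_i)>n^{-0.45}$ whenever $r_i\ge k$ and $k^\circ\le n^{1/5}$;
- (c) $v$ satisfies the spacing bound in (E2).

Lemma 2 and union bounds give $\Pr(\mathcal E)\to1$.

**Lemma 3.** *Let $J=\{j+1,\dots,j+b\}$ with $j^\circ\ge n^{1/5}/4$.*

*(i) For an absolute constant $C$ and all $x$,*
$$\mathbb E[\#\{i:r_i\in J,\ X_i\ge x\};\ \mathcal E]\le Cb\,\bar\Phi(x).$$

*(ii) Take $\eta,\tau$ as in (E3) with $j^\circ\ge\eta n/2$, and let $x_0/\tau\to\infty$. Let $g:\mathbb R\to[0,n^5]$ be nondecreasing and zero below $x_0$. Then*
$$\mathbb E\Big[\sum_{i:r_i\in J}g(X_i);\ \mathcal E\cap\mathcal T_\eta\Big]\le(1+o(1))\,b\Big(\int g^*\varphi+n^{-2}\Big),\qquad g^*(t)=\sup_{x\ge x_0}\frac{g(x)(t-x)_+}x.$$

*Proof.* Fix $i$, and put $\delta=1/\log n$, $Z=\delta+(j/n-W^i_j)/s_j$ and $\rho=\mathbb E[Z\mid y_{-i}]$. By (E1), $Z$ has density $(1+o(1))\varphi$ on $|x|\le4\sqrt{\log n}$, and $\mathbb E[Z;Z>4\sqrt{\log n}]=o(n^{-7})$.

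If $r_i\in J$, then (1) gives
$$\bar\Phi(X_i)\ge q_{j+b}\big(j/n-(\rho-\delta)s_j\big).$$
By (E1), $q_{j+b}(j/n-(x-\delta)s_j)>\bar\Phi(x)$ for $0\le x\le L$. Hence $r_i\in J$ and $0\le X_i\le L$ imply $X_i\le\rho$.

Given $(F,y_{-i})$, the probability that $r_i\in J$ is $W^i_{j+b}-W^i_j$. On $\mathcal E$ this difference is at most $(1+\delta)b/n$. On $\mathcal T_\eta$ we have $Z\le\tau+1$, because $W^i_j\ge v_{(j)}$. These two inequalities involve only $(F,y_{-i})$. Conditioning and summing over $i$ therefore bounds the expectations in (i), for $0\le x\le L$, and in (ii) by
$$(1+\delta)\,b\Pr\{\rho\ge x\}\qquad\text{and}\qquad(1+\delta)\,b\,\mathbb E[g(\rho);Z\le\tau+1].$$

Part (i) is trivial unless $2\le x\le L$. In that range, Jensen's inequality gives
$$\Pr\{\rho\ge x\}\le x\,\mathbb E(Z-x+1/x)_+=O(\bar\Phi(x)).$$

For (ii), the identity $\mathbb E[Z-\rho\mid\rho]=0$ gives
$$\Big(1-\frac{\tau+1}{x_0}\Big)\mathbb E[g(\rho);Z\le\tau+1]\le\mathbb E\frac{g(\rho)(\rho-Z)_+}\rho=\mathbb E\frac{g(\rho)(Z-\rho)_+}\rho\le\mathbb Eg^*(Z).$$
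The estimates for $Z$ and the bound $g^*(t)\le n^5t_+$ finish the proof. ∎

### A.3 Upper bound in Theorem 1

**A weight function.** For $\theta\ge0$, put
$$a(\theta)=\gamma_E+\int_0^\infty e^{-x}\log(x+\theta)\,dx.$$
This increases from $0$ to $\infty$, and integration by parts gives $a'=a-\gamma_E-\log\theta$. Define $\chi(a(\theta))=e^{-\theta}$, with $\chi=1$ on $(-\infty,0]$. Let $\chi^*(t)=\sup_x\chi(x)(t+x)_+$.

For $t=-\gamma_E-\log\theta_0$, the derivative of $e^{-\theta}(t+a(\theta))$ is $e^{-\theta}\log(\theta_0/\theta)$. Thus $\chi^*(t)=e^{-\theta_0}a'(\theta_0)$, and
$$\int_{\mathbb R}\chi^*(t)e^{-t}dt=e^{\gamma_E}\int_0^\infty e^{-\theta}a'(\theta)\,d\theta=e^{\gamma_E}\int_0^\infty\chi<\infty.\tag{5}$$

**The cost of a crossing.** Fix $A>0$. Let $\bar\Phi(z)=\gamma/2$, $\ell_k=ns_k/z$, $\eta=n^{-4/5}/2$ and $x_0=z-A/z$. Put
$$g(x)=\chi(z(z-x))\,\mathbb I(x\ge x_0),\qquad\Sigma=\sum_{i:r_i^\circ\ge\eta n}\frac{g(X_i)}{\ell_{r_i}}.$$

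Suppose that $\mathcal E$ holds and $q_k(u_{(k)})\le\gamma/2$. List the $k$ observations with the smallest $u_i$ in decreasing order of rank, starting at position $0$. The one at position $l$ has $r_i\ge k-l$.

The case $l=0$ and condition (b) show that $k^\circ>n^{1/5}$. So (E1) gives
$$q_k^{-1}(\gamma/2)=k/n-(z+o(1/z))s_k.\tag{6}$$
For $l\le A\ell_k$, it follows that $X_i\ge z-(l/\ell_k+o(1))/z$. Condition (a) also forces $r_i\le k+Lns_k$. Hence these observations have $r_i^\circ\ge\eta n$ and $\ell_{r_i}\sim\ell_k$. Since $\ell_k\to\infty$, a Riemann sum gives
$$\Sigma\ge\int_0^A\chi-o(1).$$

**The expected cost.** We have $g^*(z+t/z)\le(1+o(1))z^{-2}\chi^*(t)$ and $\varphi(z+t/z)\le\varphi(z)e^{-t}$. By (5),
$$\int g^*\varphi\le(1+o(1))\frac\gamma{2z^2}\,e^{\gamma_E}\int_0^\infty\chi.$$
Apply Lemma 3(ii) block by block, using $\sum_{k<n}1/\ell_k\sim\pi z\sqrt n$. This gives
$$\mathbb E[\Sigma;\mathcal E\cap\mathcal T_\eta]\le\Big(\frac{\pi e^{\gamma_E}c}2+o(1)\Big)\int_0^\infty\chi.$$
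Apply Markov's inequality, let $n\to\infty$ and then $A\to\infty$, and add the upward crossings. ∎

### A.4 Upper bound in Theorem 2

The difference
$$\frac1{q_{k+1}(u)}-\frac1{q_k(u)}=\frac{\Pr\{\mathrm{Bin}(n,u)=k\}}{\Pr\{\mathrm{Bin}(n,u)\ge k\}}\cdot\frac1{q_{k+1}(u)}$$
is a product of two positive decreasing functions of $u$. Removing inversions between ranks and LOO-PIT values one at a time therefore gives
$$\sum_k\frac1{q_k(u_{(k)})}\le\sum_i\frac1{q_{r_i}(u_i)}=\sum_i\frac1{\bar\Phi(X_i)}.\tag{7}$$

Take $\eta=1/\log n$ and $x_0=(\log\log n)^{1/3}$. We bound the expectation of (7) on $\mathcal E\cap\mathcal T_\eta$. Three groups of terms are negligible.

- Ranks with $r_i^\circ\le n^{1/5}$ contribute at most $2n^{0.65}$, by (b).
- Other ranks with $r_i^\circ<\eta n$ contribute $O(\eta nL^2)=O(n)$. This follows from Lemma 3(i) and $\int_{-\infty}^x\bar\Phi\,d(1/\bar\Phi)=-\log\bar\Phi(x)$.
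- Of the rest, terms with $X_i<x_0$ contribute $O(nx_0^2)$, for the same reason.

For the remaining terms, use Lemma 3(ii) with $g(x)=\mathbb I(x\ge x_0)/\bar\Phi(\min(x,L))$. Here $g(x)/x\le(1+o(1))/\varphi(\min(x,L))$. For $x_0\le t\le L$,
$$g^*(t)\varphi(t)\le(1+o(1))\sup_{0\le d\le t}d\,e^{-d(t-d/2)}\le\frac{1+o(1)}{et}.$$
The last step holds because the supremum is at most $1/\{e(t-1/2)\}$ over $d\le1$, and at most $e^{-t/2}$ over $d\ge1$.

For $t>L$, we have $g^*(t)\le g^*(L)+2(t-L)/\varphi(L)$, which contributes $O(L^{-2})$ to the integral. Hence
$$\int g^*\varphi\le(1+o(1))\frac{\log\log n}{2e}.$$

Finally, $\cot x\le1/x$ on $(0,\pi/2)$ gives
$$T\le\frac1{2\pi n}\sum_k\Big\{\frac1{q_k(u_{(k)})}+\frac1{1-q_k(u_{(k)})}\Big\}.$$
So, restricted to an event of probability tending to one, $T$ has expectation at most $(1+o(1))(\log\log n)/(2\pi e)$. Rejection means
$$T\ge\cot(\pi c/\log\log n)\sim\frac{\log\log n}{\pi c}.\tag{8}$$
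Markov's inequality bounds its probability by $c/(2e)+o(1)$. ∎

### A.5 Proof of Lemma 1

By (1), it suffices to make every $\mathbb E|M^i_j-m_j(S_i)|$ arbitrarily small.

We use the following stability fact. Suppose that $(X,Y)$ and $(X',Y')$, with $X,X'\in[0,1]$, have laws within $\epsilon$ in total variation. Then their $[0,1]$-valued regression functions $f_1,f_2$ satisfy $\mathbb E|f_1(Y)-f_2(Y)|\le2\epsilon$. To see this, integrate $\operatorname{sign}\{f_1(y)-f_2(y)\}\{x-f_2(y)\}$ against both laws.

**Discretization.** By martingale convergence, we may assume that $S$ takes values in a finite group $\mathbb Z_d$. Approximate its level sets by finite unions of rectangles and use the stability fact. We may then assume that $S$ depends on $W^i$ only through $C^i=(\lceil NW^i_j\rceil)_j$, with $N$ as large as we wish. The entries of $C^i$ are distinct except with probability at most $n^2/N$.

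**The prior.** Gravin, Sun and Tang (2023, Lemma 2.4) prove the following. For every $N$ and $\epsilon>0$, there are a finite $N'$ and a random strictly increasing map $\iota:\{1,\dots,N\}\to\{1,\dots,N'\}$ such that the laws of $\iota(C)$ and $\iota(C')$ are within $\epsilon$ in total variation whenever $|C|=|C'|$.

Draw $\iota$ independently of $(v,\omega)$. Independently for each $(n-1)$-subset $D$ of $\{1,\dots,N'\}$, draw *shares* $(e_{x,D})_{x\in D}$ uniformly from $\mathbb Z_d^D$ subject to
$$\sum_{x\in D}e_{x,D}=S(\iota^{-1}(D),\omega).$$
If $D$ is not contained in the range of $\iota$, set the right side to zero.

Encode the list $(e_{x,D})_{D\ni x}$ injectively as an integer $e_x\in\{0,\dots,Q-1\}$, for a fixed large $Q$. Let $F$ be uniform on the $N$ unit intervals that start at $Qx+e_x$, with $x$ in the range of $\iota$. This $F$ takes finitely many values and is independent of $v$.

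**The posterior.** Condition on $(C^i,\omega,\iota)$, with the entries of $C^i$ distinct. The sorted sample $y_{-i}$ is equivalent to the following information:

- the set $D=\iota(C^i)$;
- all shares of $D$, which are uniform subject to having sum $S_i$;
- a proper subset of the shares of each $D'\ne D$, which are independent and uniform;
- independent uniform positions within the unit intervals.

So the sample is generated from $(D,S_i)$ by a fixed kernel, and it determines $S_i$.

The joint law of $C^i$ and the sample is therefore within $\epsilon+n^2/N$ of one in which $D$ is independent of $(C^i,S_i)$. Under that law, the regression of $C^i_j/N$ on the sample is $\mathbb E[C^i_j/N\mid S_i]$. Since $|W^i_j-C^i_j/N|\le1/N$, the stability fact gives
$$\mathbb E|M^i_j-m_j(S_i)|\le2/N+3(\epsilon+n^2/N).\qquad∎$$

### A.6 Lower bound in Theorem 2

Use the model of Section 4.2 and condition on heads. Divide $[0,1]$ into $K$ equal cells. The instruction number of fold $i$ is a common total minus $\lceil Kv_i\rceil$. So folds in one cell follow the same instruction, and different cells receive independent instructions.

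Call $k$ *interior* if $k/n\in[\eta,1-\eta]$ and $k/n$ is at least $n^{-1/3}$ from every cell boundary. There are $(1-2\eta-o(1))n$ interior ranks. Suppose that the cell containing such a $k/n$ receives the decoy $w$.

By (3), observations to the left of this cell have rank below $k$ and $u_i<m_k(w)$. The reverse holds to the right. Within the cell, $u_i=m_{r_i}(w)+O(n^{-2/3})$, and $m_j(w)$ increases with $j$. Hence
$$u_{(k)}=m_k(w)+O(n^{-2/3}).$$

If $x=|Z_k(w)|\ge x_0$, then (2) gives $\lambda(w)\ge1-(1+o(1))x^{-2}$. So $u_{(k)}$ lies at least $\{x-(1+o(1))/x\}s_k$ from $k/n$, and (E1) gives $p^{(k)}\le(2e+o(1))\bar\Phi(x)$. With probability tending to one, therefore,
$$T\ge(1-o(1))T_0,\qquad T_0=\frac1{2\pi en}\sum_k\frac{\mathbb I(|Z_k(w)|\ge x_0)}{\bar\Phi(|Z_k(w)|)}.$$
The sum is over interior $k$ whose cell receives a decoy, and $w$ denotes that decoy.

To bound the mean of $T_0$, let $w\sim P$ and condition on $|Z_k(w)|=x\in[x_0,x_1/2]$. The ratios $w_j/w_k$ for $j<k$ are uniform order statistics. By the Dvoretzky–Kiefer–Wolfowitz inequality,
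$$j/n-w_j=(j/k)(k/n-w_k)+O_P(n^{-1/2})$$
uniformly in $j<k$. Moreover $(j/k)s_k\le s_j$. The case $j>k$ is symmetric, so $\|w\|=x+O_P(1)$ uniformly in $k$ and $x$. It follows that
$$\int\frac{\mathbb I(|Z_k|\ge x_0)}{\bar\Phi(|Z_k|)}\,h\,dP\ge(2-o(1))\int_{x_0}^{x_1/2}\frac{\varphi(x)}{x^2\bar\Phi(x)}\,dx=(1-o(1))\log\log n,$$
and so
$$\mathbb E[T_0\mid\text{heads}]\ge(1-2\eta-o(1))\frac{\log\log n}{2\pi e\mu}.$$

The cells contribute independently to $T_0$, each at most $O(1/\{K\bar\Phi(x_1)\})=o(1)$. By Chebyshev's inequality, the ratio of $T_0$ to its conditional mean tends to one in probability. Thus (8) holds with probability at least $\mu-o(1)$ whenever $\mu<(1-2\eta)c/(2e)$. Let $\eta\to0$ and $\mu\uparrow\min(1,c/(2e))$. ∎

### A.7 Lower bound in Theorem 1

Use the model of Section 4.3, and define $\nu>0$ by $e^{-3\nu}=\mu/(cA_I)$.

**The location of the crossing.** The variable $H=H_0+\sum_l\psi(v_l)\bmod1$ is uniform and independent of $(v,\zeta,\varsigma)$. Condition on $H<\mu$, and define $t^*\in I$ by $\psi(t^*)=H$. Then $t^*$ has density $1/(A_I\sigma(t))$ on $I$. Given $t^*=t$, the process $\zeta$ has the law it has in a Brownian bridge conditioned on $B(t)\ge z\sigma(t)$.

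Write $\sigma=\sigma(t^*)$, $\kappa=f(t^*)/\sigma$ and $x^*=x_\zeta(t^*)$. Both $\sigma$ and $\kappa$ are bounded away from zero. In the conditioned bridge, $Z=B(t^*)/\sigma$ equals $z+O_P(1)$, and $\xi-\kappa Z$ is centred normal with variance at most one. Hence
$$x^*=\xi-(Z-z)/\kappa=\kappa z+O_P(1).$$

Reweighting by $R\le2/\gamma$ preserves overwhelming events. So the following hold with probability tending to one:

- $t^*$ is at least $2\Delta$ from the ends of $I$, and $x^*\sim\kappa z$;
- $x_\zeta(t)=x^*+O(n^{-1/5})$ for $|t-t^*|\le\Delta$;
- (3) holds, $v$ satisfies (E2), and every decoy and its bridge satisfy (E2) and (E4).

**The decoys near $t^*$.** Suppose $\varsigma=1$. For $v_i\in(t^*-\Delta,t^*)$, write $v_i=t^*-d_i\sigma/(z\sqrt n)$. Then $H_i=\psi(t^*)-\psi(v_i)$, so uniformly in these $i$,
$$\tfrac12z^2RH_i=(1+o(1))\frac{\mu z}{\gamma A_I\sqrt n}\,d_i\bar\Phi(x^*)=(e^{-3\nu}+o(1))\,d_i\bar\Phi(x^*).$$
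This tends to zero, because $d_i=O(\log^3n)$ and $\bar\Phi(x^*)$ is polynomially small. All these folds therefore receive decoys, and the displayed quantity equals $\bar\Phi(\xi_i)$.

Put $x'=x^*+2\nu/(\kappa z)$. Then $\bar\Phi(x')\sim e^{-2\nu}\bar\Phi(x^*)$ and $\varphi(x')\sim\kappa z\bar\Phi(x')$. Convexity of $\bar\Phi$ on $[0,\infty)$ gives $\bar\Phi(\xi_i)\ge\bar\Phi(x')+\varphi(x')(x'-\xi_i)$. Hence
$$\kappa z(x'-\xi_i)\le(1+o(1))\{(e^{-\nu}+o(1))d_i-1\}\le d_i-1+o(1),$$
and so
$$\frac{B_i(t^*)}\sigma=z+\kappa(\xi_i-x^*)\ge z+\frac{1+2\nu-d_i-o(1)}z.$$
Multiplying by $\lambda(S_i)\in[1-z^{-2},1]$ lowers this bound by at most $(1+o(1))/z$.

**The crossing.** Let $k=\#\{i:v_i<t^*\}$. By (E2), the folds above satisfy
$$\frac{r_i}n=\frac kn-\frac{d_i\sigma}{z\sqrt n}+O(n^{-2/3}),\qquad B_i(r_i/n)=B_i(t^*)+O(n^{-1/5}).$$
Combine these with (2), (3) and (E4). The terms in $d_i$ cancel, leaving
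$$u_i\le\frac kn-\frac\sigma{\sqrt n}\Big(z+\frac{2\nu-o(1)}z\Big).\tag{9}$$
If $v_i\le t^*-\Delta$, then (3) gives $u_i\le k/n-\Delta/2$, which also implies (9). So (9) holds for $k$ observations, and (6) gives $p^{(k)}<\gamma$.

If $\varsigma=-1$, then $H_i=\psi(v_i)-\psi(t^*)$ for $v_i>t^*$. The same calculation moves these $n-k$ values upward and gives $p^{(k+1)}<\gamma$.

With probability at least $\mu-o(1)$, the envelope is therefore crossed at a rank in $nI$. Let $\mu\uparrow\min(1,cA_I)$, and then $I\uparrow(0,1)$, so that $A_I\to\pi$. ∎

### A.8 Proof of the Corollary

For $d<1$, apply A.7 with $cA_I>1$ and $\mu$ arbitrarily close to one. By (6), a crossing is a deviation of at least $(1-o(1))\sqrt{\log n}$ standard errors. For $D_n$, take $I$ to be a sufficiently short interval around $1/2$, where $\sigma(1/2)=1/2$.

For $d\ge1$, either event implies $\min_kp^{(k)}=O(n^{-1/2})$. This follows from (E1) for the first event and from Hoeffding's inequality for the second. Apply the upper bound of Theorem 1 and let $c\to0$. ∎
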